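# Smoothing Nested Optimization with Finitely Many Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent chooses from an arbitrary compact menu in \(\mathbb R^n\). The payoff has three parts: an arbitrary upper semicontinuous function of the action, a smooth function of the action and a parameter, and additive shocks with a smooth, rapidly decreasing density. Optimal actions can jump as the parameter moves. We prove that, with \(n\) linear shocks and one curvature shock, their distribution is nevertheless differentiable in total variation, with a Lipschitz derivative. No family of \(n\) additive shocks with continuous features guarantees this. A random polynomial of degree \(k\) makes the distribution \(C^{k-1,1}\), which is best possible. The bounds depend on neither the menu nor the irregular part of the payoff. With such shocks (\(k\ge2\)), first-order conditions hold at interior optima of non-convex Stackelberg games. They also hold at interior choices in every stationary Markov equilibrium of games with smooth flow payoffs in which one player per period picks the next state from a fixed menu.

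*Keywords:* first-order conditions; reverse calculus; smoothing by aggregation; Stackelberg problems; generalized Euler equations

## 1 Introduction

A decision maker who anticipates a response needs to know how that response changes at the margin. Stackelberg leaders, present-biased savers and governments without commitment all face this calculation. Applied work usually assumes that the required derivative exists.

Clausen and Strub (2020) show that the assumption can sometimes be proved. If every kink in the response favours the decision maker, then no kink is optimal, and their Reverse Calculus carries differentiability from the objective to its ingredients. The direction of the kinks must be checked model by model, and they offer a recipe in place of a general theorem. This paper asks how much private information a responder must have for differentiability to hold whatever the direction of the kinks.

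**Obstacles to a general theorem.** *Kinks can point the wrong way.* Clausen and Strub observe that their duopoly result fails once the follower's capacity limit is replaced by a minimum quantity.

*Kinks can survive averaging.* Let a follower pick \(a\in\{-1,0,1\}\) to maximize \(\varepsilon a-sa^2\), where \(\varepsilon\) is standard normal and the leader sets \(s\). Action \(0\) has probability zero for \(s\le0\), and probability \(\Pr(|\varepsilon|<s)\) for \(s>0\). A leader who dislikes this action and mildly prefers a higher \(s\) has a local optimum at the kink.

*Continuation values are unknown.* In a dynamic game the responder's payoff includes an equilibrium value function, which at the outset is known only to be bounded. It cannot be assumed concave, smooth or generic.

**Results.** The responder chooses \(a\) from a compact menu \(A\subset\mathbb R^n\), which does not depend on \(s\), to maximize
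\[
U(a,s,z)=\Phi(a)+h(a,s)+z\cdot\varphi(a). \tag{1}
\]
Here \(\Phi\) is upper semicontinuous, \(h\) is smooth, and \(z\in\mathbb R^m\) has a smooth, rapidly decreasing density. We call the continuous functions \(\varphi_1,\dots,\varphi_m\) the features. Let \(\mu_s\) be the distribution of the optimal action, and let \(W\) be any bounded Borel function.

1. If the features are the \(n\) coordinates and one smooth, strongly concave function, then \(\int W\,d\mu_s\) has a Lipschitz gradient in \(s\) (Theorem 1).
2. If the features are the monomials of degrees \(1\) to \(k\), then it has \(k-1\) derivatives, the last of them Lipschitz (Theorem 2).
3. Neither conclusion can be raised to the next derivative, and no choice of \(n\) or fewer features guarantees differentiability (Theorem 3).

For a firm choosing a quantity, it is thus enough that the intercept and the slope of marginal cost are privately known. The shocks may be arbitrarily small.

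The bounds are uniform over all \(A\) in a given ball, all \(\Phi\), and all \(|W|\le1\). This uniformity removes the third obstacle. It also yields first-order conditions in Stackelberg hierarchies of any finite depth, given smooth payoffs and polynomial shocks of high enough degree.

**Techniques.** Theorem 1 applies Reverse Calculus to an identity: choice probabilities add up to one. An action is chosen when it beats all its rivals. Testing it against just one well-chosen rival gives a smooth upper support function for its probability. Every kink in every choice probability therefore points the same way. The sum has no kinks, so there are none.

Theorem 2 needs more. Derivatives of order \(j\) involve ties among up to \(j+1\) actions, and each tie carries a factor inversely proportional to the volume spanned by the tied features. These volumes collapse as menus become dense. We show that, after summing over the orderings of the tied actions, each numerator is bounded by the *square* of the same volume. Revealed preference then bounds the sum over all ties.

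Smoothing by aggregation goes back to Sondermann (1975) and Araujo and Mas-Colell (1978). Differentiability is easy when a change of parameter is equivalent to a smooth change of the shocks, for then the derivative falls on the density. This is the mechanism in Dierker, Dierker and Trockel (1984) and Berthet et al. (2020). It is unavailable here, because \(h(\cdot,s)\) need not lie in the span of the features. We compare with other work after each theorem.

**Outline.** Section 2 proves the lemmas. Sections 3.1 and 3.2 prove the two smoothing theorems, and Section 3.3 shows that they are sharp. Sections 3.4 and 3.5 treat Stackelberg and infinite-horizon games. Section 4 concludes. Appendix A extends Theorem 1 to non-additive shocks.

## 2 Techniques

Fix a closed ball \(B\subset\mathbb R^n\) and an open ball \(S\subset\mathbb R^d\). In (1), the menu \(A\subseteq B\) is non-empty and compact, \(\Phi:A\to\mathbb R\) is upper semicontinuous, and \(h\) and \(\varphi\) are continuous on \(\mathbb R^n\times\mathbb R^d\) and \(\mathbb R^n\).

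The density \(f\) of \(z\) is a Schwartz function: it is smooth, and it and all its derivatives decay faster than any power. Normal densities and smooth densities with compact support qualify. We use two specifications of the features.

- **(Q)** \(\varphi(a)=(a,-r(a))\), where \(r\) is smooth and has a positive definite Hessian on \(B\).
- **(P\(_k\))** \(\varphi(a)\) lists the monomials in \(a\) of degrees \(1,\dots,k\).

The letter \(C\) denotes constants that may change from line to line. They may depend on \(B,S,\varphi,f\), and on a bound over \(B\times S\) for the derivatives of \(h\) up to the order assumed. *They never depend on \(A\) or \(\Phi\).*

Put \(\omega(z)=(1+|z|^2)^{-m}\). Its integrals over affine subspaces are uniformly bounded, and \(\omega(z+v)\le C\omega(z)\) for \(v\) in a bounded set. The density \(f\) and each of its derivatives are bounded by multiples of \(\omega\).

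### 2.1 Finite Menu Lemma

Under (Q) or (P\(_k\)), for each \(s\) the optimal action is unique for almost every \(z\). Indeed, \(\max_aU\) is convex in \(z\) and so is differentiable almost everywhere. At such points its gradient equals \(\varphi(a)\) for every optimal \(a\), and \(\varphi\) is injective. Hence \(\mu_s\) is well defined.

Let \(\mathcal L_k(C)\) be the set of \(C^{k-1}\) functions on \(S\) with Lipschitz derivatives of order \(k-1\), and with all partial derivatives of orders \(0,\dots,k\) bounded by \(C\) (almost everywhere, for order \(k\)). By the Arzelà–Ascoli theorem, this set is compact in the uniform norm and closed under pointwise limits.

**Definition 1.** The family \(\mu=(\mu_s)_{s\in S}\) is *\(k\)-smooth with constant \(C\)* if \(I_W(s)=\int W\,d\mu_s\) belongs to \(\mathcal L_k(C)\) for every Borel \(W:B\to[-1,1]\).

**Lemma 1** (Finite Menu Lemma). *Assume (Q) or (P\(_k\)). Let the points \((a_i,\Phi(a_i))\) be dense in the graph of \(\Phi\), and put \(A_N=\{a_1,\dots,a_N\}\). Suppose that \(\max_{A_N}|\Phi_N-\Phi|\to0\), and that \(h_N\to h\) uniformly on \(B\times S\). If the choice distributions of the problems \((A_N,\Phi_N,h_N)\) are all \(k\)-smooth with constant \(C\), then so is \(\mu\).*

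**Proof.** Fix \((s,z)\) at which the original problem has a unique solution. By density, the lower limit of the approximating maximum values is at least \(\max_aU\). By upper semicontinuity, every limit point of the approximating maximizers is then optimal, so they converge to the solution. Dominated convergence gives \(I_W\in\mathcal L_k(C)\) for continuous \(W\).

The class of \(W:B\to[-1,1]\) with this property is closed under pointwise limits of sequences. It therefore contains all Borel functions into \([-1,1]\). \(\square\)

The same argument shows that optimal actions converge almost surely whenever \(\Phi+h(\cdot,s)\) converges uniformly on a fixed menu.

### 2.2 Reverse Calculus for Probabilities

The next lemma is a quantitative form of the reverse summation rule of Clausen and Strub (2020, Lemma 3). Its bound does not depend on the number of summands.

**Lemma 2** (Reverse Calculus for Probabilities). *Let \((P_a)_{a\in A}\) be finitely many functions on \(S\) with a constant sum. Suppose that for each \(\bar s\in S\) there are vectors \(\ell_a\) and numbers \(\kappa_a\ge0\), with \(\sum_a|\ell_a|\le K\) and \(\sum_a\kappa_a\le K\), such that*
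\[
P_a(s)\le P_a(\bar s)+\ell_a\cdot(s-\bar s)+\kappa_a|s-\bar s|^2\qquad\text{for all }s\in S. \tag{2}
\]
*If \(|W|\le1\), then \(I=\sum_aW(a)P_a\) is differentiable, \(|\nabla I|\le K\), and \(\nabla I\) is \(4K\)-Lipschitz.*

**Proof.** Summing (2) gives \(0\le(\sum_a\ell_a)\cdot(s-\bar s)+K|s-\bar s|^2\) near \(\bar s\), so \(\sum_a\ell_a=0\). The errors \(e_a=P_a(s)-P_a(\bar s)-\ell_a\cdot(s-\bar s)\) therefore sum to zero, and
\[
\sum_a|e_a|=2\sum_a\max\{e_a,0\}\le2K|s-\bar s|^2 .
\]
So \(I\) is differentiable at \(\bar s\), with gradient \(\sum_aW(a)\ell_a\). Both of the functions \(2K|s|^2\pm I(s)\) lie above their tangent planes at every \(\bar s\), and so are convex. The distributional Hessian of \(I\) thus lies between \(-4K\) and \(4K\) times the identity. \(\square\)

Smoothness of \(\mu\) supplies the object that replaces the derivative of a policy in first-order conditions.

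**Lemma 3** (Score Lemma). *Let \(\mu\) be \(k\)-smooth with constant \(C\), where \(k\ge2\). For each \(s\) there is a \(\mu_s\)-integrable score \(\sigma(\cdot,s):A\to\mathbb R^d\) such that \(\sigma\mu_s\) is the derivative of \(\mu_s\) in total variation.*

*Let \(W(a,s)=W_0(a)+u(a,s)\), with \(W_0\) bounded and Borel and \(u\in C^k(\mathbb R^n\times\mathbb R^d)\). Then \(\int W(a,s)\,d\mu_s\) lies in \(\mathcal L_k(C')\), where \(C'\) depends only on \(C\), \(u\) and a bound on \(|W_0|\). Moreover,*
\[
\nabla_s\int W(a,s)\,d\mu_s(a)=\int\big[u_s(a,s)+W(a,s)\sigma(a,s)\big]\,d\mu_s(a). \tag{3}
\]

**Proof.** The first-order Taylor remainder of \(I_W\) at an increment \(t\) is \(O(|t|^2)\), uniformly over \(|W|\le1\). The difference quotients of \(\mu_s\) in each coordinate are therefore Cauchy in total variation, and their limits form a derivative \(\mu_s'\). If \(\mu_s(E)=0\), then \(s\) minimizes the probability of \(E\), so \(\mu'_s(E)=0\). The Radon–Nikodym theorem gives \(\sigma\).

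Next consider the continuous function \((s,s')\mapsto\int W(a,s')\,d\mu_s\). Differentiate in \(s'\) under the integral, and then apply Definition 1 to differentiate in \(s\). All weak derivatives of order at most \(k\) are bounded, so the function is \(C^{k-1,1}\) on \(S\times S\). Restrict it to the diagonal and use the chain rule. \(\square\)

### 2.3 Interpolation and Ties

This subsection assumes (P\(_k\)). Given \(a\in B\), write \(w(c)=\varphi(c)-\varphi(a)\). For a tuple \(\mathbf b=(b_1,\dots,b_j)\in B^j\) with \(j\le k\), let \(J(a,\mathbf b)\) be the \(j\)-dimensional volume of the parallelepiped spanned by \(w(b_1),\dots,w(b_j)\). For the empty tuple, \(J=1\).

Call a smooth function \(\alpha(s,a,\mathbf b)\) *alternating of rank \(j\)* if it changes sign when two of the \(b_i\) are exchanged, and vanishes whenever some \(b_i=a\). Every smooth function of \((s,a)\) is alternating of rank \(0\).

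**Lemma 4** (Interpolation Lemma).

*(i) There are linear maps \(\Lambda_{a,\mathbf b}\) from smooth functions on \(\mathbb R^n\) to \(\mathbb R^m\) such that*
\[
(\Lambda_{a,\mathbf b}F)\cdot w(b_i)=F(b_i)-F(a)\qquad(i=1,\dots,j), \tag{4}
\]
*and \(\Lambda_{a,(\mathbf b,a)}=\Lambda_{a,\mathbf b}\) when \(j<k\). Each coordinate of \(\Lambda_{a,\mathbf b}F\) is a finite sum of integrals over unit cubes of the form*
\[
\int q(t,a,\mathbf b)\,\partial^\nu F\big(x(t,a,\mathbf b)\big)\,dt .
\]
*Here \(q\) is a polynomial, \(|\nu|\le k\), and \(x\) is a convex combination of \(a,b_1,\dots,b_j\) whose weights depend only on \(t\).*

*(ii) If \(a,b_1,\dots,b_j\) are distinct, then \(J(a,\mathbf b)>0\).*

*(iii) Let \(\alpha\) be alternating of rank \(j\), and let \(L\) bound its derivatives in \(\mathbf b\) of order at most \(k^2\) on \(S\times B^{j+1}\). Then \(|\alpha|\le CLJ\) on this set.*

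**Proof.** (i) We use a Newton-type recursion, as in the interpolation of Kergin (1980) and Micchelli (1980). Given a point \(x_0\), write
\[
F(x)=F(x_0)+\sum_{l=1}^n(x-x_0)_lF_l(x),\qquad F_l(x)=\int_0^1\partial_lF\big(x_0+t(x-x_0)\big)\,dt .
\]
Define \(K_{x_0}F=F(x_0)\) and
\[
K_{x_0,\dots,x_i}F(x)=F(x_0)+\sum_l(x-x_0)_l\,K_{x_1,\dots,x_i}F_l(x).
\]
By induction, this is a polynomial of degree at most \(i\) that agrees with \(F\) at the nodes, and its coefficients have the stated form. Take the nodes \(a,b_1,\dots,b_j\), followed by \(k-j\) further copies of \(a\). Let \(\Lambda_{a,\mathbf b}F\) be the vector of non-constant coefficients.

(ii) For distinct points, the right sides of (4) can be prescribed freely. So the \(w(b_i)\) are linearly independent.

(iii) Freeze \(s\), \(a\) and the nodes \(\mathbf b\). Apply \(\Lambda_{a,\mathbf b}\) to \(\alpha(s,a,x_1,\dots,x_j)\) in each variable \(x_i\) in turn. This gives a tensor \(T\in(\mathbb R^m)^{\otimes j}\) with \(|T|\le CL\). For \(x_1,\dots,x_j\in\{b_1,\dots,b_j\}\), equation (4) yields
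\[
\big\langle T,\,w(x_1)\otimes\dots\otimes w(x_j)\big\rangle=\alpha(s,a,x_1,\dots,x_j),
\]
because every other term of the iterated difference has some \(x_i\) replaced by \(a\). Averaging over permutations \(\pi\), with signs,
\[
\alpha(s,a,\mathbf b)=\Big\langle T,\ \frac1{j!}\sum_\pi\operatorname{sgn}(\pi)\,w(b_{\pi(1)})\otimes\dots\otimes w(b_{\pi(j)})\Big\rangle .
\]
The second tensor has norm \(J/\sqrt{j!}\). \(\square\)

Now let \(A\) be finite and \(h\) smooth. For \(\delta>0\), take a smooth non-decreasing function \(H\) that equals \(0\) on \((-\infty,0]\) and \(1\) on \([\delta,\infty)\). Given \(a\in A\), put \(y_c=U(a,s,z)-U(c,s,z)\). For a tuple \(\mathbf b\) of \(j\) distinct elements of \(A\setminus\{a\}\), define
\[
\chi_{a,\mathbf b}=\prod_{i=1}^jH'(y_{b_i})\prod_{c\in A\setminus\{a,b_1,\dots,b_j\}}H(y_c),
\qquad
M_{a,\mathbf b}[g](s)=\int\chi_{a,\mathbf b}\,g\,dz .
\]
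This measures the shocks at which \(a,b_1,\dots,b_j\) nearly tie for first place. It is symmetric in \(\mathbf b\). We write \(\sum^{(j)}\) for the sum over all \(a\in A\) and all such ordered \(j\)-tuples.

**Lemma 5** (Tie Lemma). *Let \(j\le k\). Each \(M_{a,\mathbf b}[\omega](s)\) is bounded uniformly in \(\delta\) and \(s\), by a number that may depend on \(A\). For almost every \(\Phi\in\mathbb R^A\) and almost every \(s\in S\),*
\[
\limsup_{\delta\to0}\ {\sum}^{(j)}J(a,\mathbf b)^2\,M_{a,\mathbf b}[\omega](s)\le C .
\]

**Proof.** For \(t\in\mathbb R^j\), let \(L(t)=\{z:y_{b_i}=t_i\text{ for all }i\}\). By Lemma 4(ii), this is an affine subspace of dimension \(m-j\). It is the translate of \(L(0)\) by a vector linear in \(t\). Integrals over it use \((m-j)\)-dimensional measure, which is counting measure if \(m=j\). A linear change of variables gives
\[
M_{a,\mathbf b}[\omega]\le\frac1J\int_{[0,\delta]^j}\prod_iH'(t_i)
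\left(\int_{L(t)}\mathbf 1\{y_c\ge0\text{ for all }c\notin T\}\,\omega\right)dt,
\]
where \(T=\{a,b_1,\dots,b_j\}\). The right side is at most \(C/J\), which proves the first claim. By the reverse Fatou lemma, the inner integral is upper semicontinuous in \(t\). Hence
\[
\limsup_{\delta\to0}M_{a,\mathbf b}[\omega]\le\frac1J\int_{\{z\in L(0)\,:\,y_c\ge0\ \forall c\notin T\}}\omega . \tag{5}
\]

For \(c\notin T\), the function \(y_c\) is affine on \(L(0)\). With the other data fixed, it vanishes identically there for at most one value of \(\Phi(c)\). So for almost every \((\Phi,s)\), and for all \(T\), the domain in (5) differs by a null set from
\[
F_T=\{z:\text{the set of optimal actions is exactly }T\}.
\]

Let \(\Delta_T\) be the convex hull of \(\varphi(T)\). It is a simplex of volume \(J/j!\), it lies in a fixed bounded set, and its affine hull is orthogonal to \(L(0)\). Therefore
\[
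J\int_{F_T}\omega\le C\int_{F_T+\Delta_T}\omega(z)\,dz .
\]

The sets \(F_T+\Delta_T\) are pairwise disjoint. To see this, suppose \(z+x=z'+x'\), with \((z,x)\in F_T\times\Delta_T\) and \((z',x')\in F_{T'}\times\Delta_{T'}\). Revealed preference gives \((z-z')\cdot(\varphi(c)-\varphi(c'))\ge0\) for all \(c\in T\) and \(c'\in T'\). Averaging,
\[
0\le(z-z')\cdot(x-x')=-|z-z'|^2 .
\]
So \(z=z'\) and \(T=T'\).

Each \(T\) arises from \((j+1)!\) pairs \((a,\mathbf b)\). Multiplying (5) by \(J^2\) and summing gives the bound \(C\int\omega\). \(\square\)

The disjointness argument is Minty's (1962). It also underlies the estimates of singular sets of convex functions in Colesanti and Hug (2000).

## 3 Applications

### 3.1 Non-Convex Choice

Under (Q), write \(z=(\varepsilon,\eta)\in\mathbb R^n\times\mathbb R\). The random part of the payoff is \(\varepsilon\cdot a-\eta r(a)\).

**Theorem 1.** *Assume (Q), and let \(h\) be \(C^4\). Then \(\mu\) is \(2\)-smooth, with a constant that does not depend on \(A\) or \(\Phi\).*

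**Proof.** By Lemma 1, we may take \(A\) finite, and we may suppose that it has at least two elements. Put \(P_a(s)=\mu_s(\{a\})\).

**Ingredients: Thresholds.** Fix \(a\in A\). For \(b\in A\setminus\{a\}\), define the Taylor remainders
\[
\rho_b=r(b)-r(a)-\nabla r(a)\cdot(b-a),\qquad
R_b(s)=h(b,s)-h(a,s)-h_a(a,s)\cdot(b-a).
\]
We have \(\rho_b\ge|b-a|^2/C\), while \(R_b\) and its first two derivatives are at most \(C|b-a|^2\) in size. So \(R_b/\rho_b\) and its first two derivatives are bounded by \(C\), however close \(b\) is to \(a\).

Replace \(\varepsilon\) by the variable \(p=\varepsilon-\eta\nabla r(a)+h_a(a,s)\). Then \(U(a,s,z)\ge U(b,s,z)\) if and only if
\[
\eta\ge\tau_b(p,s):=\frac{\Phi(b)-\Phi(a)+p\cdot(b-a)+R_b(s)}{\rho_b}.
\]
Consequently,
\[
P_a(s)=\int_{\mathbb R^n}\int_{\max_b\tau_b(p,s)}^\infty f\big(p+\eta\nabla r(a)-h_a(a,s),\,\eta\big)\,d\eta\,dp . \tag{6}
\]

**Step 1: Upper support function.** Fix \(\bar s\in S\). Order the menu, and let \(b(p)\) be the first maximizer of \(\tau_b(p,\bar s)\). Define \(\bar P_a(s)\) by replacing the lower limit in (6) with \(\tau_{b(p)}(p,s)\). Then \(\bar P_a\ge P_a\), with equality at \(\bar s\).

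**Step 2: Bound its derivatives.** Let \(Z_a\) be the set of shocks at which \(a\) is optimal under \(\bar s\). Put
\[
t(p,s)=\tau_{b(p)}(p,s)-\tau_{b(p)}(p,\bar s)=\frac{R_{b(p)}(s)-R_{b(p)}(\bar s)}{\rho_{b(p)}} .
\]
Substitute \(\eta=\bar\eta+t(p,s)\), and then \(\bar z=(p+\bar\eta\nabla r(a)-h_a(a,\bar s),\,\bar\eta)\). Both substitutions preserve Lebesgue measure, and they give
\[
\bar P_a(s)=\int_{Z_a}f\big(\bar z+D(\bar z,s)\big)\,d\bar z,\qquad
D=\big(t\nabla r(a)+h_a(a,\bar s)-h_a(a,s),\ t\big).
\]
The domain no longer depends on \(s\). The displacement \(D\) and its first two derivatives in \(s\) are bounded by \(C\). Differentiating under the integral, the first two derivatives of \(\bar P_a\) are at most \(C\int_{Z_a}\omega\) in size on \(S\).

**Step 3: Apply Reverse Calculus.** Taylor's theorem for \(\bar P_a\) gives (2), with \(|\ell_a|\) and \(\kappa_a\) at most \(C\int_{Z_a}\omega\). The sets \(Z_a\) overlap only in null sets, so these bounds sum to \(C\int\omega\). Since \(\sum_aP_a=1\), Lemma 2 applies. \(\square\)

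Inada conditions can make \(h\) singular at the edge of its domain. The theorem still applies near \(\bar s\), provided that for \(s\) near \(\bar s\) the optimal actions lie almost surely in a compact set \(A_0\), and \(h\) is \(C^4\) near \(A_0\times\{\bar s\}\). One replaces the menu by \(A\cap A_0\) and multiplies \(h\) by a cut-off function.

For finite menus, the \(P_a\) are the cell masses of semi-discrete optimal transport. Kitagawa, Mérigot and Thibert (2019) prove that these are \(C^{1,\alpha}\) in the payoffs where every cell has positive mass, under a convexity condition on the cells. De Gournay, Kahn and Lebrat (2019) obtain derivatives under geometric conditions on the tessellation. Theorem 1 lets actions enter and leave the support, and its bound survives the passage to infinite menus.

For general menus and linear shocks, Suggala and Netrapalli (2020), building on Agarwal, Gonen and Hazan (2019), give a Lipschitz bound on the expected displacement of the optimizer. The example in the introduction shows that linear shocks cannot guarantee a derivative.

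### 3.2 Higher Derivatives

**Theorem 2.** *Assume (P\(_k\)) with \(k\ge1\), and let \(h\) be \(C^{k(k+2)}\). Then \(\mu\) is \(k\)-smooth, with a constant that does not depend on \(A\) or \(\Phi\).*

**Proof.** First let \(A\) be finite and \(h\) smooth. Fix \(W\) with \(|W|\le1\).

**Ingredients: Tie sums.** A *tie sum of rank \(j\)* is a function of the form
\[
E(s)={\sum}^{(j)}W(a)\,\alpha(s,a,\mathbf b)\,\gamma(s,a,\mathbf b)\,M_{a,\mathbf b}[g](s). \tag{7}
\]
Here \(\alpha\) and \(\gamma\) are alternating of rank \(j\), and \(g\) is \(f\) or one of its partial derivatives. We require that \(\alpha\), \(\gamma\) and \(g\) do not depend on \(A\), \(\Phi\), \(W\) or \(\delta\).

Since \(M_{a,\mathbf b}\) is symmetric in \(\mathbf b\), any coefficient in such a sum may be replaced by its average over the permutations of \(\mathbf b\). If \(\gamma\) is alternating, the average of \(\psi\gamma\) is \((\operatorname{Alt}\psi)\gamma\), where \(\operatorname{Alt}\) is the signed average. If \(\psi\) is smooth and vanishes whenever some \(b_i=a\), then \(\operatorname{Alt}\psi\) is alternating. So:

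(\(*\)) Expression (7) remains a tie sum when \(\alpha\) is replaced by any such \(\psi\) that does not depend on \(A\), \(\Phi\), \(W\) or \(\delta\).

Steps 1 and 2 show that, for \(j<k\), each partial derivative of a tie sum of rank \(j\) is a finite sum of tie sums of ranks \(j\) and \(j+1\).

**Step 1: Move the derivative onto the density.** Let a dot denote the derivative in one coordinate of \(s\). Suppressing \(s\) and \(a\), put
\[
v(\mathbf b)=\Lambda_{a,\mathbf b}\,\dot h(\cdot,s),\qquad
R(\mathbf b,c)=v(\mathbf b)\cdot w(c)-\big(\dot h(c,s)-\dot h(a,s)\big).
\]
These are smooth in all their arguments, by Lemma 4(i). Since \(\nabla_zy_c=-w(c)\), we have
\[
\dot y_c-v(\mathbf b)\cdot\nabla_zy_c=R(\mathbf b,c).
\]
By (4), this vanishes when \(c\) is one of the \(b_i\). So in \(\dot\chi_{a,\mathbf b}-v(\mathbf b)\cdot\nabla_z\chi_{a,\mathbf b}\), every term containing \(H''\) drops out. Integrating by parts in \(z\),
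\[
\dot M_{a,\mathbf b}[g]=-\sum_{l=1}^mv_l(\mathbf b)\,M_{a,\mathbf b}[\partial_lg]
+\sum_{c\in A\setminus\{a,b_1,\dots,b_j\}}R(\mathbf b,c)\,M_{a,(\mathbf b,c)}[g]. \tag{8}
\]
Now differentiate (7). The coefficients \(\dot\alpha\gamma\) and \(\alpha\dot\gamma\) give tie sums of rank \(j\). By (\(*\)), so do the coefficients \((-v_l\alpha)\gamma\). What remains is a sum over \((j+1)\)-tuples \((\mathbf b,c)\), with coefficient \(\alpha(\mathbf b)\gamma(\mathbf b)R(\mathbf b,c)\).

**Step 2: Factor the remainder.** Put \(e(\mathbf b,c)=v(\mathbf b)-v(\mathbf b,c)\). This is defined because \(j+1\le k\). Lemma 4(i) gives
\[
e(\mathbf b,c)\cdot w(b_i)=0,\qquad e(\mathbf b,c)\cdot w(c)=R(\mathbf b,c),\qquad e(\mathbf b,a)=0 . \tag{9}
\]
Define the \(\mathbb R^m\)-valued function
\[
\Gamma(b_1,\dots,b_{j+1})=\sum_{i=1}^{j+1}(-1)^{j+1-i}\,\gamma(b_1,\dots,\widehat{b_i},\dots,b_{j+1})\,w(b_i),
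\]
where the hat marks an omitted entry. It is antisymmetric. It also vanishes when an entry equals \(a\), because \(w(a)=0\) and \(\gamma\) is alternating. So each coordinate \(\Gamma_l\) is alternating of rank \(j+1\).

By (9), \(e(\mathbf b,c)\cdot\Gamma(\mathbf b,c)=\gamma(\mathbf b)R(\mathbf b,c)\). Therefore
\[
\alpha(\mathbf b)\gamma(\mathbf b)R(\mathbf b,c)=\sum_{l=1}^m\big[\alpha(\mathbf b)\,e_l(\mathbf b,c)\big]\,\Gamma_l(\mathbf b,c).
\]
Each bracket vanishes when some \(b_i=a\), because \(\alpha\) does. It vanishes when \(c=a\), because \(e\) does. By (\(*\)), the remainder is a sum of \(m\) tie sums of rank \(j+1\).

**Step 3: Apply the Tie Lemma.** The function \(I^\delta=\sum_aW(a)M_{a,\emptyset}[f]\) is a tie sum of rank \(0\). It converges boundedly to \(I_W\) as \(\delta\to0\).

By Steps 1 and 2, each derivative \(\partial^\nu I^\delta\) with \(|\nu|\le k\) is a sum of a bounded number of tie sums of rank at most \(k\). Lemma 4(iii) gives \(|\alpha\gamma|\le CJ^2\) in each of them. Hence
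\[
|\partial^\nu I^\delta(s)|\le C\sum_{j=0}^k{\sum}^{(j)}J(a,\mathbf b)^2M_{a,\mathbf b}[\omega](s).
\]
Take \(\Phi\) outside the null sets of Lemma 5. The right side is then bounded uniformly in \(\delta\) and \(s\), and its upper limit is at most \(C\) for almost every \(s\). For any test function \(\zeta\) on \(S\), the reverse Fatou lemma gives
\[
\Big|\int I_W\,\partial^\nu\zeta\,ds\Big|=\lim_{\delta\to0}\Big|\int\zeta\,\partial^\nu I^\delta\,ds\Big|\le C\int|\zeta|\,ds .
\]
So the weak derivatives of \(I_W\) up to order \(k\) are bounded by \(C\). Also \(I_W\) is continuous, by the remark after Lemma 1. Thus \(I_W\in\mathcal L_k(C)\).

**Step 4: General menus.** In the recursion, each \(\gamma\) is a polynomial that does not involve \(h\). Each \(\alpha\) is a polynomial in the functions \(v\) and their \(s\)-derivatives of order at most \(k-1\). These involve at most \(k\) derivatives of \(h\) in \(s\), and at most \(k\) in the action. Lemma 4(iii) uses at most \(k^2\) more. So \(C\) depends on \(h\) only through a bound on its derivatives up to order \(k(k+2)\).

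For general \((A,\Phi,h)\), take \(A_N\) as in Lemma 1 and let \(h_N\) be mollifications of \(h\). Choose \(\Phi_N\) within \(1/N\) of \(\Phi\) on \(A_N\), outside the null sets for \((A_N,h_N)\). Lemma 1 completes the proof. \(\square\)

Azaïs and Wschebor (2001) use a related recursion, in which each differentiation can add a contact point, to prove smoothness of the distribution of the maximum of a smooth, non-degenerate Gaussian process on an interval. Here the noise is finite-dimensional, the menu and \(\Phi\) are arbitrary, and the object is the maximizer. The double factor of \(J\) produced by Step 2 is what allows this.

### 3.3 Sharpness

**Theorem 3.** *Let \(f\) be any Schwartz density, and let \(S=(-1,1)\). In each case below there are a finite menu, a payoff \(\Phi\), a polynomial \(h\) and an action \(x_0\) with the stated property.*

*(i) If \(\varphi\) is continuous and \(m\le n\), the probability of \(x_0\) has a jump or a kink at \(s=0\).*

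*(ii) If (P\(_k\)) holds, or if \(\varphi\) is any continuous map with \(m=k\), the probability of \(x_0\) is not \(k\) times differentiable at \(s=0\). The same is true under (Q) with \(k=2\).*

**Proof.** Call distinct actions \(x_0,\dots,x_{j+1}\) a *circuit of order \(j\)* if their features are affinely dependent, while any \(j+1\) of them are affinely independent.

**Step 1: Find a circuit.** In (i), if \(\varphi\) is not injective on the interior of \(B\), there is a circuit of order \(0\). Otherwise, invariance of domain implies that \(m=n\) and that the image of the interior is open. The image then contains three distinct collinear points, which give a circuit of order \(1\).

In each case of (ii), the features of \(k+2\) collinear actions lie in an affine subspace of dimension at most \(k\). These actions contain a circuit of order \(j\le k\).

**Step 2: Choose the payoffs.** Let the circuit be the menu. Take \(h(a,s)=-sq(a)\), where \(q\) is a polynomial that equals \(1\) at \(x_{j+1}\) and \(0\) at the other actions. Write
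\[
\varphi(x_{j+1})-\varphi(x_0)=\sum_{i=1}^j\lambda_i\big(\varphi(x_i)-\varphi(x_0)\big).
\]
Every \(\lambda_i\) is non-zero, by the definition of a circuit. Set \(\Phi(x_0)=0\) and \(\Phi(x_{j+1})=\sum_i\lambda_i\Phi(x_i)\).

Put \(y_i=U(x_0,s,z)-U(x_i,s,z)\) and \(y=(y_1,\dots,y_j)\). Then \(y_{j+1}=\lambda\cdot y+s\). If \(j=0\), the probability of \(x_0\) jumps from \(0\) to \(1\) at \(s=0\), and we are done.

If \(j\ge1\), then \(y\) is a surjective affine image of \(z\). It has a Schwartz density \(g\) that does not depend on \(s\). Choose \(\Phi(x_1),\dots,\Phi(x_j)\) so that \(g(0)>0\).

**Step 3: Differentiate.** The probability of \(x_0\) is \(Q_j[g](s)\), where
\[
Q_i[g](s)=\int_{\mathbb R_+^i}g(y)\,\mathbf 1\{\lambda_1y_1+\dots+\lambda_iy_i+s>0\}\,dy
\]
and \(Q_0[g](s)=g\,\mathbf 1\{s>0\}\) for a number \(g\). For \(i\ge1\), the function \(Q_i[g]\) is continuous. Integration by parts in \(y_i\) gives, in the sense of distributions,
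\[
Q_i[g]'=-\lambda_i^{-1}\big(Q_{i-1}[g(\cdot,0)]+Q_i[\partial_ig]\big).
\]
Iterating, the derivatives of \(Q_j[g]\) of order below \(j\) are continuous. The derivative of order \(j\) is a continuous function plus
\[
\frac{(-1)^jg(0)}{\lambda_1\cdots\lambda_j}\,\mathbf 1\{s>0\}.
\]
So the derivative of order \(j-1\) has a kink at \(0\). \(\square\)

Thus \(n+1\) is the least number of additive shocks that guarantees differentiability. For a scalar action, \(k\) shocks can guarantee \(C^{k-1,1}\), and no \(k\) features guarantee more.

### 3.4 Stackelberg Games

In the *two-level game*, a leader chooses \(s\in S\) without observing \(z\), and a follower then maximizes (1). The leader receives \(W(a,s)=W_0(a)+u(a,s)\), where \(W_0\) is bounded and Borel.

In the *\(T\)-level game*, players \(1,\dots,T\) each move once, in order. Player \(t\) sees all earlier actions and a private shock \(z_t\), and picks \(a_t\) from a fixed compact set \(A_t\subset\mathbb R^{n_t}\). The payoff is \(u_t(a_1,\dots,a_T)+z_t\cdot\varphi_t(a_t)\), with \(u_t\) smooth on the whole Euclidean space. The shocks are independent and have Schwartz densities, except that player 1 has no shock.

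Let \(V_{i,t}(a_1,\dots,a_t)\) be the expectation of \(u_i\) when the players after \(t\) follow backward induction. We define it for all real histories.

**Theorem 4.**

*(i) In the two-level game, assume (Q), \(h\in C^4\) and \(u\in C^2\). Then the leader's expected payoff has a Lipschitz gradient, and every local optimum \(\hat s\in S\) satisfies*
\[
\mathbb E\big[u_s(a,\hat s)+W(a,\hat s)\,\sigma(a,\hat s)\big]=0 .
\]

*(ii) In the \(T\)-level game, put \(k_2=2\) and \(k_{t+1}=(k_t+1)^2\). Suppose that \(\varphi_t\) satisfies (P\(_{k_t}\)) for each \(t\ge2\). Then every \(V_{i,t}\) with \(t\ge1\) has a locally Lipschitz gradient. After every history, each optimal choice in the interior of \(A_t\) satisfies*
\[
\nabla_{a_t}\big[V_{t,t}+z_t\cdot\varphi_t\big]=0 .
\]

**Proof.** Part (i) combines Theorem 1 with (3).

For (ii), we show by backward induction that \(V_{i,t}\) is \(C^{k_{t+1}-1,1}\) on every ball. This holds for \(V_{i,T}=u_i\). Suppose that it holds at some \(t\ge2\). Player \(t\) solves (1), with \(s=(a_1,\dots,a_{t-1})\), \(\Phi=0\) and \(h(a,s)=V_{t,t}(s,a)\). Since \(k_{t+1}-1=k_t(k_t+2)\), Theorem 2 makes this player's choice distribution \(k_t\)-smooth on every ball. Lemma 3, applied to \(V_{i,t-1}(s)=\int V_{i,t}(s,a)\,d\mu_s(a)\), gives the claim at \(t-1\). \(\square\)

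In the duopoly of Clausen and Strub, \(h(a,s)=aP(s+a)\) for an inverse demand \(P\), and \(-\Phi\) is the follower's baseline cost. Their result has two cost types, concave demand and convex costs. Part (i) instead needs a \(C^4\) demand function and a density over the intercept and slope of marginal cost. In return it allows any lower semicontinuous baseline cost and any compact set of quantities. This includes fixed costs, indivisibilities and minimum quantities.

### 3.5 Dynamic Games and Present Bias

**Model.** There are finitely many players. The state is \((x,\theta)\), where \(x\in S=\operatorname{int}B\) and \(\theta\) follows an exogenous finite Markov chain with transition matrix \(\pi\).

In state \((x,\theta)\), player \(\iota(\theta)\) observes an independent draw \(z\) from \(f\). This player then picks the next value of \(x\) from a non-empty compact set \(A_\theta\subset S\). The chosen state is reached exactly. If \(a\) is chosen, each player \(i\) receives \(u_i(x,a,\theta)\), which is smooth in \((x,a)\) on \(\mathbb R^n\times\mathbb R^n\). The mover also receives \(z\cdot\varphi(a)\). Player \(i\) has a discount factor \(\delta_i\in(0,1)\) and a present-bias factor \(\beta_i>0\).

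A *policy* is a Borel map from \((x,\theta,z)\) to \(A_\theta\). Under a given policy, let \(V_i(x,\theta)\) be the expected sum of \(i\)'s payoffs, discounted by \(\delta_i\), before \(z\) is drawn. Put
\[
W_i(a,\theta)=\sum_{\theta'}\pi_{\theta\theta'}V_i(a,\theta').
\]
The policy is an *equilibrium* if, at every \((x,\theta,z)\), it maximizes
\[
u_i(x,a,\theta)+z\cdot\varphi(a)+\beta_i\delta_iW_i(a,\theta),\qquad i=\iota(\theta), \tag{10}
\]
over \(a\in A_\theta\). The model includes alternating-move duopoly with the timing of Maskin and Tirole (1988), political turnover, and quasi-hyperbolic saving on a fixed menu.

**Theorem 5.** *Assume either (Q) and \(k=2\), or (P\(_k\)) with \(k\ge2\). There is a constant \(C\) such that, in every equilibrium, \(V_i(\cdot,\theta)\in\mathcal L_k(C)\) for all \(i\) and \(\theta\). Every equilibrium choice \(a\in\operatorname{int}A_\theta\) of the mover \(i=\iota(\theta)\) satisfies*
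\[
\nabla_a\big[u_i(x,a,\theta)+z\cdot\varphi(a)\big]+\beta_i\delta_i\sum_{\theta'}\pi_{\theta\theta'}\nabla V_i(a,\theta')=0 . \tag{11}
\]
*Let \(\mathbb E\) and \(\sigma\) be the expectation and the score of the equilibrium choice at \((x,\theta)\). Then*
\[
\nabla V_i(x,\theta)=
\begin{cases}
\mathbb E\big[\nabla_xu_i+(1-\beta_i)\delta_iW_i\,\sigma\big] & \text{if }i=\iota(\theta),\\[2pt]
\mathbb E\big[\nabla_xu_i+(u_i+\delta_iW_i)\,\sigma\big] & \text{otherwise.}
\end{cases} \tag{12}
\]
*The set of equilibria is non-empty.*

**Proof.** **Ingredients.** Under any policy,
\[
|V_i|\le\bar V:=\max_j\frac{\sup|u_j|+\mathbb E|z|\,\sup|\varphi|}{1-\delta_j},
\]
where the suprema are over \(x,a\in B\) and all \(\theta\).

Take any Borel profile \(V\) bounded by \(\bar V\), and any policy that maximizes the corresponding (10). Let \(\mathcal TV\) be the profile of values from following this policy for one period and then receiving \(V\), discounted by \(\delta_i\). In equilibrium, \(V=\mathcal TV\).

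**Step 1: The choice distribution.** Fix \(\theta\) and \(i=\iota(\theta)\). Let \(\Phi\) be the upper semicontinuous envelope of \(\beta_i\delta_iW_i(\cdot,\theta)\) on \(A_\theta\). The other terms of (10) are continuous, so passing to the envelope leaves the supremum unchanged. The chosen action therefore also maximizes (1), with \(s=x\) and \(h=u_i\). By Theorem 1 or Theorem 2, its distribution \(\mu_x\) is \(k\)-smooth, with a constant that does not depend on \(V\).

**Step 2: The other players.** For \(j\ne i\), we have \((\mathcal TV)_j=\int(u_j+\delta_jW_j)\,d\mu_x\). Lemma 3 gives the bound and the second line of (12).

**Step 3: The mover.** Let \(G(x)\) be the expected maximum of (10). Then
\[
(\mathcal TV)_i=G+(1-\beta_i)\delta_i\int W_i\,d\mu_x .
\]
Fix \(\bar x\), and put \(D(x,a)=u_i(x,a,\theta)-u_i(\bar x,a,\theta)\). Optimality at \(x\) and at \(\bar x\) gives
\[
\int D(x,a)\,d\mu_{\bar x}\ \le\ G(x)-G(\bar x)\ \le\ \int D(x,a)\,d\mu_x .
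\]
Both bounds vanish at \(\bar x\). Both have gradient \(\int\nabla_xu_i\,d\mu_{\bar x}\) there, the upper one by (3). This is a differentiable sandwich in the sense of Clausen and Strub, so \(\nabla G(x)=\int\nabla_xu_i\,d\mu_x\) for all \(x\).

Applying Lemma 3 to this gradient and to \(\int W_i\,d\mu_x\) gives the bound and the first line of (12). Thus every component of \(\mathcal TV\) lies in one set \(\mathcal L_k(C)\), whatever \(V\) is. In equilibrium (10) is therefore differentiable in \(a\), which gives (11).

**Step 4: Existence.** The profiles bounded by \(\bar V\) with components in \(\mathcal L_k(C)\) form a convex set that is compact in the uniform norm. On this set, Borel maximizers exist by the measurable maximum theorem. They are almost surely unique, so \(\mathcal T\) is well defined, and it maps the set into itself.

If \(V^N\to V\) uniformly, the optimal actions converge almost surely. Then \(\mathcal TV^N\to\mathcal TV\) pointwise, and uniformly by equicontinuity. Schauder's theorem gives a fixed point. It is the value of its own maximizing policy, because that value is the unique bounded solution of the policy's linear recursion. \(\square\)

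For a single present-biased saver with no exogenous state, (11) and (12) combine to give
\[
\nabla_a\big[u(x,a)+z\cdot\varphi(a)\big]
+\beta\delta\,\mathbb E\big[\nabla_xu(a,a')+(1-\beta)\,\delta\,V(a')\,\sigma(a',a)\ \big|\ a\big]=0 ,
\]
where \(a'\) is the next choice. The score term does the work of the policy derivative in a generalized Euler equation. It accounts both for small adjustments and for jumps.

Generalized Euler equations are commonly derived by restricting attention to differentiable policies, as in Klein, Krusell and Ríos-Rull (2008). The discontinuous equilibria of Krusell and Smith (2003) show that this restriction has content. Harris and Laibson (2001) and Duggan and Kalandrakis (2012) obtain regular continuation values by putting noise in the transition of the state. The latter also use preference shocks to make choices unique, and Step 4 follows the fixed-point approach of these papers. Theorem 5 obtains regularity of every equilibrium from finitely many payoff shocks alone.

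## 4 Conclusion

The optimal action in a non-convex problem may jump, but with suitable shocks its distribution moves smoothly. For additive shocks with a smooth density, the requirement is exact. Differentiability can be guaranteed with \(n+1\) shocks and no fewer, and a random polynomial of degree \(k\) guarantees \(C^{k-1,1}\) and no more. Since the bounds hold for every menu and every bounded continuation value, they can be used inside a nested problem before anything is known about its solution.

Three questions remain. The degrees in Theorem 4(ii) grow quickly, and we do not claim that they are minimal. Theorem 5 requires the mover to choose the whole of the next endogenous state from a menu that does not depend on the current one. Finally, the arguments do not cover simultaneous moves.

## A Non-Additive Shocks

Replace (1) by \(U(a,s,z)=\Phi(a)+h(a,s,z)\), where \(h\) is smooth and \(f\) is a smooth density with compact support \(Z\). Fix \(s_0\in\mathbb R^d\).

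**(N)** There is \(\kappa>0\) such that, for all \(a\in B\) and \(z\in Z\), the \(n\times m\) matrix \(h_{az}(a,s_0,z)\) has rank \(n\), and its kernel contains a unit vector \(\xi\) with
\[
\xi\cdot\big[h_z(a,s_0,z)-h_z(b,s_0,z)\big]\ge\kappa|b-a|^2\qquad\text{for all }b\in B .
\]

In words, some change of type favours \(a\) over every rival and leaves the marginal payoff at \(a\) unchanged.

For example, let type enter only through a cost \(z_1a^{z_2}\), with \(B\subset(0,\infty)\) and \(Z\subset(0,\infty)^2\). Then \(h_z=-(t,\ (z_1/z_2)\,t\log t)\), where \(t=a^{z_2}\). Since \(t\log t\) is strongly convex on compact intervals, (N) holds with \(\xi\) normal to this curve.

**Theorem 6.** *Under (N), there are a ball \(S\) around \(s_0\) and a constant \(C\), both independent of \(A\) and \(\Phi\), with the following properties. For each \(s\in S\) the optimal action is almost surely unique, and \(\mu\) is \(2\)-smooth with constant \(C\).*

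**Proof.** **Ingredients.** By (N), the map \(a\mapsto h_z(a,s_0,z)\) is an injective immersion of \(B\) for each \(z\in Z\). By compactness, \(|h_z(a,s_0,z)-h_z(b,s_0,z)|\ge|a-b|/C\). With a larger \(C\), this persists for \(s\) near \(s_0\) and for \(z\) in a bounded open set \(Z'\supset Z\).

The function \(\max_aU\) is locally Lipschitz in \(z\). Wherever it is differentiable, its gradient equals \(h_z\) at every optimal action. So the optimal action is unique almost everywhere in \(Z'\). The proof of Lemma 1 applies unchanged, and we may take \(A\) finite, with at least two elements.

By a finite partition of unity, it suffices to work near one point \(z_0\in Z\). We must verify the hypotheses of Lemma 2 for
\[
P_a(s)=\int\mathbf 1\{a\text{ is optimal}\}\,g(z)\,dz,
\]
where \(g\ge0\) is smooth and supported in a small neighbourhood \(\mathcal N\) of \(z_0\). Neither \(\mathcal N\) nor \(S\) may depend on \(A\) or \(\Phi\).

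**Step 1: Coordinates.** Fix \(a\). Choose orthonormal coordinates \(z-z_0=(\varepsilon,\zeta,\eta)\), with \(\varepsilon\) along the row space of \(h_{az}(a,s_0,z_0)\) and \(\eta\) along \(\xi\). By the inverse function theorem, we can replace \(\varepsilon\) by \(p=h_a(a,s,z)-h_a(a,s_0,z_0)\).

Put \(q=(p,\zeta)\). We obtain charts \(z=\Psi(q,\eta,s)\in Z'\), defined for \(|q|,|\eta|,|s-s_0|<4\rho\), with \(\Psi_\eta=\xi\) at the centre. The smallest singular value of \(h_{az}\) is bounded away from zero. So \(\rho\), and the bounds on the derivatives of the charts and their inverses, can be chosen independently of \(a\).

Taylor's formula at \(a\) gives, for \(b\ne a\),
\[
\frac{U(b,s,z)-U(a,s,z)}{|b-a|^2}=c_b(q)+Q_b(q,\eta,s).
\]
Here \(Q_b\) is the remainder of the first-order expansion of \(h\), divided by \(|b-a|^2\). Its derivatives are bounded uniformly in \(a\) and \(b\). By (N), \(\partial_\eta Q_b\le-\kappa\) at the centre. Shrink \(\rho\) so that \(\partial_\eta Q_b\le-\kappa/2\) throughout.

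Finally, choose \(\mathcal N\) and \(S\) so small that, for all \(a\), \(b\) and all \(s,\bar s\in S\),
\[
\mathcal N\subset\Psi\big(\{|q|,|\eta|<\rho\},s\big),\qquad|Q_b(q,\eta,s)-Q_b(q,\eta,\bar s)|<\kappa\rho/2 .
\]
The transformed weight \(\hat g=g(\Psi)\,|\det D_{(q,\eta)}\Psi|\) has uniformly bounded derivatives, and it vanishes unless \(|q|,|\eta|<\rho\).

**Step 2: Upper support functions.** Write \(P_a=\int P_{a,q}\,dq\), where \(P_{a,q}(s)=\int\mathbf 1\{a\text{ is optimal}\}\,\hat g\,d\eta\). Fix \(\bar s\) and \(q\). There are three cases.

- Under \(\bar s\), action \(a\) is not optimal at \(\eta=2\rho\). Then it is not optimal at any \(\eta\le\rho\), for any \(s\in S\). So \(P_{a,q}=0\).
- Under \(\bar s\), action \(a\) is optimal at \(\eta=-2\rho\). Then it is optimal at all \(\eta\ge-\rho\), for all \(s\in S\). So \(P_{a,q}=\int\hat g\,d\eta\), which serves as its own support function.
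- Otherwise, under \(\bar s\), action \(a\) becomes optimal at some \(\bar\eta\in(-2\rho,2\rho]\), where it ties with a rival \(b\). Take the first such rival. For each \(s\in S\), the function \(c_b+Q_b\) has a unique zero \(\tau(s)\in(\bar\eta-\rho,\bar\eta+\rho)\). By the implicit function theorem, the first two derivatives of \(\tau\) are bounded by \(C\). The function \(\int_{\tau(s)}^{4\rho}\hat g\,d\eta\) is an upper support function for \(P_{a,q}\) at \(\bar s\).

**Step 3: Apply Reverse Calculus.** In the last two cases, the first two derivatives of the support function are bounded by \(C\). In both cases, \(a\) is optimal under \(\bar s\) on the whole interval \(2\rho<\eta<4\rho\). Integrating over \(q\) therefore gives (2), with
\[
|\ell_a|,\ \kappa_a\le C\,\operatorname{Leb}\{z\in Z':a\text{ is optimal under }\bar s\}.
\]
These bounds sum to \(C\operatorname{Leb}(Z')\), and \(\sum_aP_a=\int g\) is constant. Lemma 2 applies. \(\square\)
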